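\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}

\title{Short Proofs for Grading by Adaptive Questioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A candidate of unknown ability answers questions of adaptively chosen difficulty, and must
receive the right grade with probability at least $1-\delta$. Bassamboo, Deep, Juneja and Zeevi
showed that a plug-in maximum likelihood algorithm achieves this with asymptotically the fewest
questions. We give a short, self-contained proof of their theorem, for the same algorithm and
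stopping threshold, and without their second-order conditions on the response function. The
error probability is controlled by one application of the fundamental theorem of calculus to the
likelihood. The same argument shows that a continuum of questions need not be discretized. We
also reprove their structural theorem, that in logit-type models a single difficulty level is
optimal and increases with ability. Once questions are indexed by their success probability,
the optimality of a single level is Jensen's inequality.
\end{abstract}

\section{Introduction}

\textbf{Problem overview.} A candidate of ability $p$ answers a question of difficulty $x$
correctly with probability $h(x,p)$. An evaluator knows $h$ but not $p$. Finitely many cutoffs
divide the abilities into grades, and the evaluator asks questions one at a time until the grade
can be announced with error probability at most $\delta$.

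Bassamboo, Deep, Juneja and Zeevi \cite{BDJZ} showed that, as $\delta\to0$, this requires at
least $(m^*+o(1))\log(1/\delta)$ questions on average, where $1/m^*$ is the value of a max-min
problem depending on $p$. Their main theorem is that the bound is attained by solving the
max-min problem at the current maximum likelihood estimate (MLE) and stopping with a generalized
likelihood ratio test. A second theorem concerns response functions of the form
\begin{equation}\label{eq:ratio}
h(x,p)=\frac{g(p)}{g(p)+k(x)},
\end{equation}
with $g$ and $k$ positive, differentiable and strictly increasing. The logit model is the case
of affine $\log g$ and $\log k$. For \eqref{eq:ratio} the max-min problem is solved by one
difficulty level, and this level increases with $p$.

\medskip
\noindent\textbf{Main contributions.} We prove all of these statements without using any result
of \cite{BDJZ}. The argument is simpler in three places.

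\emph{Error probability.} The original proof introduces a separate MLE for each difficulty
level and then invokes the deviation inequality of \cite{MCP} for sums of empirical divergences.
We show in a few lines that, after $t$ questions chosen adaptively from $m$ levels, the
likelihood $L_t$ satisfies
\begin{equation}\label{eq:key}
E_p\Big[\sup_\theta L_t(\theta)/L_t(p)\Big]\le 1+mt .
\end{equation}
Markov's inequality and a union bound then give correctness. Moreover, $m$ can be replaced by an
integral that remains finite for an interval of levels. This proves the optimality of the
algorithm without a grid, which \cite{BDJZ} examined only empirically.

\emph{Number of questions.} The original proof uses a score martingale, a coupling that
confines the MLE to a compact set, continuity of the optimal design, and concentration of the
sampling proportions. None of these is needed. Unimodality reduces consistency of the MLE to
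two likelihood comparisons, and a design that is optimal at a point near $p$ is nearly optimal
at $p$. As a result we drop the supermodularity and curvature conditions of
\cite[Assumption 3.2]{BDJZ}, and ties between optimal designs may be broken arbitrarily.

\emph{A single level.} The original proof excludes critical points of a ratio of derivatives
by a long calculation, applies Sion's minimax theorem, and treats monotonicity in nine cases.
We observe that under \eqref{eq:ratio} the information in a question is strictly concave in its
success probability. Monotonicity then follows from a variance bound and one chain of
inequalities.

\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{s:lb} contains the model and the
lower bound, Section~\ref{s:alg} the algorithm and the main theorem, and Section~\ref{s:str}
the structural theorem. Appendix~\ref{a:main} proves them in that order.
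Appendix~\ref{a:lem} proves the two lemmas behind the main theorem.

\medskip
\noindent\textbf{Related literature.} The model, the algorithm and
Theorems~\ref{t:lb}, \ref{t:main} and~\ref{t:single} are due to \cite{BDJZ}, as is
Corollary~\ref{c:int}(a). The same authors have a later working paper \cite{BDJZ2}. We have not
seen its text, so our comparisons are with \cite{BDJZ}. For classification in computerized
adaptive testing see \cite{Eggen,BFL}. Kim, Ahn and Min \cite{KAM} estimate ability to within a
margin, using a different question rule and test statistic.

Plug-in designs go back to Chernoff \cite{Chernoff} and were extended to infinite parameter
sets in \cite{Albert,KS}. Our Lemma~\ref{l:growth} follows Chernoff's plan: bound the last time
at which the estimate is poor, and split the log-likelihood ratio into a drift and a martingale.
The lower bound is the usual change of measure, as in \cite{KCG}, and we claim no novelty for
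it. Among modern fixed-confidence results, the closest are \cite{GK} and \cite{DBV}. Both use
forced exploration and continuity of a unique optimal allocation, and the threshold of
\cite{DBV} again rests on \cite{MCP}.

The left side of \eqref{eq:key} is the Shtarkov sum of universal coding \cite{Shtarkov}.
Using it to control a likelihood ratio is a known idea \cite{ADSS,CPZ}, and \cite{GK} also
obtains a threshold for Bernoulli bandits from universal coding. Controlling a supremum over a
parameter through total variation is classical too; see \cite{Davies}. What we add is that
monotonicity of $h$ bounds this variation at once, under any adaptive design. We have not seen
this bound, or the concavity argument of Section~\ref{s:str}, elsewhere.

\section{The lower bound for $\delta$-correct algorithms}\label{s:lb}

Abilities lie in an open interval $\Theta\subset(0,\infty)$, which may be a bounded range
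$(\underline p,\overline p)$ or the whole half-line. Cutoffs $u_1<\dots<u_J$ in $\Theta$, with
$J\ge1$, divide it into grades. Each cutoff belongs to the grade on its right. Let $U(p)$ be the
set of cutoffs that bound the grade of $p$. Thus $U(p)=\{u_i,u_{i+1}\}$ if
$u_i\le p<u_{i+1}$, and $U(p)$ is a single point in the two extreme grades. Difficulties lie in
a set $\X$. The following is assumed throughout.

\begin{assumption}\label{as:h}
The set $\X\subset(0,\infty)$ is compact. The function $h:\X\times\Theta\to(0,1)$ is strictly
decreasing in $x$ and strictly increasing in $p$, and both $h$ and
$\dot h=\partial h/\partial p$ are continuous.
\end{assumption}

Let $X_t$ be the $t$th question, $I_t$ the indicator of a correct answer, and $\F_t$ the history
after $t$ answers. An algorithm draws $X_{t+1}$ from an $\F_t$-measurable law $\mu_t$ on $\X$,
and announces a grade at a stopping time $\tau\ge1$. Under $P_p$, given $\F_{t-1}$ and $X_t$,
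the answer $I_t$ is Bernoulli with mean $h(X_t,p)$. The likelihood is
\[
L_t(\theta)=\prod_{j=1}^t h(X_j,\theta)^{I_j}\big(1-h(X_j,\theta)\big)^{1-I_j}.
\]
The question rule does not depend on the ability, so $dP_\theta/dP_p=L_t(\theta)/L_t(p)$ on
$\F_t$.

\begin{definition}
An algorithm is \emph{$\delta$-correct} if, for every $p\in\Theta$ other than a cutoff,
$E_p\tau<\infty$ and the announced grade is wrong with $P_p$-probability at most $\delta$.
\end{definition}

\subsection{Primal and dual forms}

Write $d(q|r)=q\log\frac qr+(1-q)\log\frac{1-q}{1-r}$ and
$f_u(x,p)=d(h(x,p)|h(x,u))$. A \emph{design} is a probability measure on $\X$. For a design
$\mu$ and a nonempty compact set $\Y\subset\X$, put
\[
\Phi(\mu,p)=\min_{u\in U(p)}\int f_u(x,p)\,\mu(dx),\qquad
D_\Y(p)=\sup_{\mu(\Y)=1}\Phi(\mu,p),\qquad m^*=\frac1{D_\X(p)} .
\]
We have $D_\Y(p)>0$ unless $p$ is a cutoff, in which case $m^*=\infty$. The divergence
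$f_u(x,p)$ is continuous in $u$ and grows as $u$ moves away from $p$. Hence the minimum in
$\Phi$ is also the infimum over all $u$ outside the grade of $p$. By scaling, $m^*$ is the least
mass of a measure $\nu$ on $\X$ with $\int f_u(x,p)\,\nu(dx)\ge1$ for all such $u$. This is
problem \textbf{P1} of \cite{BDJZ}, and its solutions are $m^*$ times the optimal designs.

Let $f_1$ and $f_2$ stand for $f_u(\cdot,p)$ with $u=\min U(p)$ and $u=\max U(p)$,
respectively.

\begin{theorem}[Lower bound]\label{t:lb}
Suppose that $p$ is not a cutoff and $\delta<1/2$. Every $\delta$-correct algorithm satisfies
$E_p\tau\ge m^*\,d(1-\delta|\delta)$. Moreover,
\[
\frac1{m^*}
=\max_{w\in[0,1],\;x_1,x_2\in\X}\ \min_{j=1,2}\big(wf_j(x_1)+(1-w)f_j(x_2)\big)
=\min_{\lambda\in[0,1]}\ \max_{x\in\X}\big(\lambda f_1(x)+(1-\lambda)f_2(x)\big).
\]
\end{theorem}

Here $d(1-\delta|\delta)=(1-2\delta)\log\frac{1-\delta}{\delta}\sim\log(1/\delta)$. The form
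stated in \cite{BDJZ} follows from the numerical inequality
$d(1-\delta|\delta)\ge\log\frac1{2.4\delta}$ of \cite{KCG}.

\section{Asymptotic optimality of the plug-in algorithm}\label{s:alg}

We keep the unimodality assumption of \cite{BDJZ}.

\begin{assumption}\label{as:uni}
For every $t\ge1$ and every sequence of questions and answers, $\log L_t$ is strictly
quasi-concave on $\Theta$.
\end{assumption}

This holds for \eqref{eq:ratio}, where $\log L_t$ is a strictly concave function of
$\log g(\theta)$. Under the assumption, $L_t$ increases up to a point $\hat p_t$, the MLE, and
decreases afterwards. If $L_t$ is monotone, then $\hat p_t$ is an endpoint of $\Theta$, possibly
$\infty$, and we assign it to the adjacent grade. Put $L_t^*=\sup_\Theta L_t$ and
\[
G_t=\min_{u\in U(\hat p_t)}\log\frac{L_t^*}{L_t(u)}\ \ge0 .
\]

\noindent\textbf{Algorithm 1} (\cite{BDJZ}). The inputs are a compact question set
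$\Y\subset\X$ and a threshold $\beta(t,\delta)$. The first question is any point of $\Y$.

\smallskip
\noindent\textbf{Question selection rule.} Draw $X_{t+1}$ from a design $\mu_t$ that maximizes
$\Phi(\cdot,\hat p_t)$ among designs on $\Y$. By Theorem~\ref{t:lb}, applied to $\Y$, two levels
suffice. Ties are broken by any measurable rule. If $\hat p_t$ is an endpoint of $\Theta$, any
design on $\Y$ may be used.

\smallskip
\noindent\textbf{Stopping rule.} Stop at $\tau(\delta)=\inf\{t\ge1:G_t>\beta(t,\delta)\}$ and
announce the grade of $\hat p_{\tau(\delta)}$.

\medskip
When $\Y$ has $m$ points, the threshold of \cite{BDJZ} is
\begin{equation}\label{eq:beta}
\beta(t,\delta)=\log\Big(\frac{c\,t^2}{\delta}\big(\log(t+1)\log(1/\delta)\big)^{3m+1}\Big),
\end{equation}
with a suitable constant $c$. The main theorem is the following.

\begin{theorem}[Asymptotic optimality, finite $\X$]\label{t:main}
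Let Assumptions~\ref{as:h} and~\ref{as:uni} hold, let $\X$ be finite, and fix
$\delta_0\in(0,1)$. Run Algorithm~1 with $\Y=\X$ and threshold \eqref{eq:beta}, where $c$ is a
sufficiently large constant. Then the algorithm is $\delta$-correct for all
$\delta\le\delta_0$, and for every $p\in\Theta$,
\begin{equation}\label{eq:limit}
\lim_{\delta\to0}\frac{E_p\,\tau(\delta)}{\log(1/\delta)}=m^* .
\end{equation}
The error probability is at most $\delta$ at the cutoffs as well. For $\delta_0=e^{-2}$, every
$c\ge1$ is large enough, whatever $h$ and $\X$ are.
\end{theorem}

\begin{remark}
The last sentence covers the value $c=\pi^2/3$ chosen in \cite{BDJZ}. The parameter $\delta_0$
cannot be avoided, because no fixed $c$ works for all $\delta<1$. Indeed,
$\beta(1,\delta)<0$ for $\delta$ near $1$. The algorithm then stops after one answer and
announces an extreme grade, which is always wrong for a candidate in a middle grade.
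\end{remark}

For a continuum of questions, the number of levels is replaced by
\[
V(\Y)=\int_\Theta\ \max_{x\in\Y}\dot h(x,\theta)\,d\theta .
\]
Each $\dot h(x,\cdot)$ is nonnegative and has integral at most $1$, so $V(\Y)\le|\Y|$. For
$\X=[\underline x,\overline x]$, the integral $V(\X)$ is finite whenever $\Theta$ and $\dot h$
are bounded. Under \eqref{eq:ratio} it is at most $k(\overline x)/k(\underline x)$ for any
$\Theta$, because
$\dot h(x,\theta)\le\dot h(\underline x,\theta)\,k(\overline x)/k(\underline x)$.

\begin{corollary}[Asymptotic optimality, $\X$ an interval]\label{c:int}
Let Assumptions~\ref{as:h} and~\ref{as:uni} hold, and let $\X$ be a compact interval.
\begin{enumerate}
\item[(a)] The conclusions of Theorem~\ref{t:main} hold when $\Y$ is an equally spaced grid in
$\X$ with spacing of order $(\log(1/\delta))^{-1/2}$.
\item[(b)] Suppose that $V(\X)<\infty$. With $\Y=\X$ and
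$\beta(t,\delta)=\log\big(t(t+1)(1+V(\X)t)/\delta\big)$, Algorithm~1 is $\delta$-correct for all
$\delta\in(0,1)$ and satisfies \eqref{eq:limit}.
\end{enumerate}
\end{corollary}

The proof rests on two facts about $G_t$. When $\hat p_t$ is in a wrong grade, $G_t$ is at most
$\log(L_t^*/L_t(p))$, which \eqref{eq:key} keeps below the threshold. Once $\hat p_t$ has
settled near $p$, the statistic grows at a rate of nearly $D_\Y(p)$.

\section{Structure of the optimal questions}\label{s:str}

Let $\X=[\underline x,\overline x]$ and let $h$ have the form \eqref{eq:ratio}. Index a question
by its success probability $q=h(x,p)$, and for $u\ne p$ put $a=\log(g(u)/g(p))\ne0$. Then
$h(x,u)=qe^a/(1-q+qe^a)$, and therefore
\begin{equation}\label{eq:phi}
f_u(x,p)=\varphi_a(q),\qquad \varphi_a(q)=\log(1-q+qe^a)-aq .
\end{equation}
This is the cumulant generating function of a centred Bernoulli variable, familiar from
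\cite{Hoeffding}. As a function of $q$ it is the logarithm of a nonconstant affine function
minus a linear one, so it is \emph{strictly concave}. Any mixture of levels is therefore beaten,
against every alternative $u$ at once, by the single level with the same mean success
probability.

Let $x_1^*$ and $x_2^*$ be the maximizers of $f_1$ and $f_2$ on $\X$.

\begin{theorem}[One level, increasing with ability]\label{t:single}
In this setting the following hold for abilities $p$ that are not cutoffs.
\begin{enumerate}
\item[(a)] The optimal design is unique and is concentrated at a single level $\tilde x(p)$.
The ratio $f_1'(x)/f_2'(x)$ is strictly decreasing on $(x_1^*,x_2^*)$.
\item[(b)] If $p<p'$, then $\tilde x(p)\le\tilde x(p')$. Equality is possible only at an
endpoint of $\X$.
\end{enumerate}
\end{theorem}

At a point where $k'(x)=0$, the ratio in (a) is read with this common factor cancelled.

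\appendix

\section{Proofs of the main results}\label{a:main}

Write $Z_t^v=\log(L_t(p)/L_t(v))$. For fixed $v\in\Theta$ the increments of $Z^v$ are bounded,
since $\X$ is compact, and
\begin{equation}\label{eq:drift}
E_p\big[Z^v_{t+1}-Z^v_t\mid\F_t\big]=\int f_v(x,p)\,\mu_t(dx).
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:lb}}]
Define a design by $\bar\mu(B)=E_p\#\{t\le\tau:X_t\in B\}/E_p\tau$, and let $v$ be interior to a
grade other than that of $p$. Since $E_p\tau<\infty$, summing \eqref{eq:drift} over the events
$\{\tau>t\}$ gives $E_pZ^v_\tau=E_p\tau\int f_v(x,p)\,\bar\mu(dx)$. For $A\in\F_\tau$ with
$P_p(A)>0$, Jensen's inequality gives
\[
P_v(A)\ge E_p\big[e^{-Z^v_\tau};A\big]\ge P_p(A)\,e^{-E_p[Z^v_\tau\mid A]},
\qquad\text{so}\qquad
E_p[Z^v_\tau;A]\ge P_p(A)\log\frac{P_p(A)}{P_v(A)} .
\]
Apply this to the event that the grade of $p$ is announced and to its complement, and add. That
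event has probability at least $1-\delta$ under $P_p$ and at most $\delta$ under $P_v$, so
$E_pZ^v_\tau\ge d(1-\delta|\delta)$. Letting $v$ tend to each $u\in U(p)$, we obtain
\begin{equation}\label{eq:lb}
D_\X(p)\,E_p\tau\ \ge\ \Phi(\bar\mu,p)\,E_p\tau\ \ge\ d(1-\delta|\delta).
\end{equation}

For the two formulas, let $D=D_\X(p)$ and $\Gamma=\{(f_1(x),f_2(x)):x\in\X\}$. The vectors
$(\int f_1\,d\mu,\int f_2\,d\mu)$ form the compact convex hull $H$ of $\Gamma$. Hence
$\min(y_1,y_2)$ attains its maximum $D$ over $H$ at some point $y^*$. Separating $H$ from the
open quadrant $(D,\infty)^2$ gives $\lambda\in[0,1]$ with $\lambda y_1+(1-\lambda)y_2\le D$ on
$H$. On the other hand, every convex combination of $y_1^*$ and $y_2^*$ is at least $D$. This
proves the dual formula, and shows that $y^*$ lies on the supporting line
$\lambda y_1+(1-\lambda)y_2=D$. So $y^*$ is a convex combination of points of $\Gamma$ on that
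line. The two outermost of these points suffice, which proves the primal formula.
\end{proof}

For the main theorem we let the question rule run forever, ignoring the stopping rule. The next
two lemmas are proved in Appendix~\ref{a:lem}.

\begin{lemma}\label{l:sup}
For any rule that selects questions from $\Y$, any $p\in\Theta$ and any $t\ge1$,
\[
E_p\big[L_t^*/L_t(p)\big]\le1+V(\Y)\,t .
\]
\end{lemma}

\begin{lemma}\label{l:growth}
Let Assumption~\ref{as:uni} hold, let $p$ not be a cutoff, and let $\eta>0$. There is a constant
$C<\infty$, independent of $\Y$, such that under the question rule of Algorithm~1,
\[
G_t\ge D_\Y(p)\,(t-T)-3\eta t\qquad\text{for all }t\ge1,
\]
for some random variable $T\ge1$ with $E_pT\le C$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:main} and Corollary~\ref{c:int}}]
Put $\Lambda=\log(1/\delta)$. Whenever \eqref{eq:beta} is used, we have $m=O(1+\sqrt\Lambda)$.

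\smallskip
\noindent\textbf{a) Sample complexity.} Suppose that $p$ is not a cutoff, and let $\eta>0$. Each
of our thresholds satisfies
\[
\beta(t,\delta)\le b+\eta t\quad\text{for all }t\ge1,
\]
with a finite $b=b(\delta,\eta)\ge0$ such that $b/\Lambda\to1$ as $\delta\to0$. This is clear in
Corollary~\ref{c:int}(b). For \eqref{eq:beta}, put $n=3m+3$ and use $\log(t+1)\le t$ and
$n\log t\le\eta t+n\log(n/\eta)$. We may then take for $b$ the positive part of
$\Lambda+\log c+(3m+1)\log\Lambda+n\log(n/\eta)$.

Write $D=D_\Y(p)$ and suppose that $4\eta<D$. If $1\le t<\tau$, Lemma~\ref{l:growth} gives
$D(t-T)-3\eta t\le b+\eta t$, that is, $t\le(b+DT)/(D-4\eta)$. Hence
\[
E_p\tau\le1+\frac{b+DC}{D-4\eta}<\infty .
\]
Either $\Y=\X$, or $\Y$ is the grid. In the latter case, rounding the two levels of an optimal
design to the grid shows that $D\to D_\X(p)$. Letting $\delta\to0$ and then $\eta\to0$ gives
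$\limsup E_p\tau/\Lambda\le m^*$.

\smallskip
\noindent\textbf{b) Error probability.} Let $p\in\Theta$ be arbitrary. If $\hat p_t$ is in a
wrong grade, then some $u\in U(\hat p_t)$ lies weakly between $p$ and $\hat p_t$. By unimodality
$L_t(u)\ge L_t(p)$, so $G_t\le\log(L_t^*/L_t(p))$. Markov's inequality and Lemma~\ref{l:sup}
give
\[
P_p(\text{a wrong grade is announced})\le\sum_{t\ge1}\big(1+V(\Y)t\big)e^{-\beta(t,\delta)} .
\]
In Corollary~\ref{c:int}(b) this sum equals $\delta$. For \eqref{eq:beta} it is at most
$\delta S/c$, where
\[
S=\sum_{t\ge1}\frac{1+mt}{t^2\,y_t^{3m+1}}<\infty,\qquad y_t=\Lambda\log(t+1).
\]
If $\delta\le e^{-2}$, then $y_t^3\ge(2\log2)^3>2$. Since $1+mt\le2^mt$, it follows that
\[
S\le\sum_{t\ge1}\frac2{t\,y_t^4}
\le\frac18\Big(\frac1{\log^42}+\frac1{2\log^43}+\int_2^\infty\frac{dz}{z\log^4z}\Big)
<\frac{4.4+0.4+1.1}{8}<1 .
\]
For $e^{-2}<\delta\le\delta_0$, both $m$ and $1/\Lambda$ are bounded, and so is $S$. Thus any
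$c\ge\sup_{\delta\le\delta_0}S$ makes the error probability at most $\delta$. Together with
part a), this proves $\delta$-correctness.

\smallskip
\noindent\textbf{c) The limit.} If $p$ is not a cutoff, Theorem~\ref{t:lb} now gives
$\liminf E_p\tau/\Lambda\ge m^*$, and \eqref{eq:limit} follows. Let $p$ be a cutoff and
$\delta$ be small. If $E_p\tau$ were finite, then by part b) the proof of \eqref{eq:lb} would
apply at $p$, which is impossible because $D_\X(p)=0$. So $E_p\tau=\infty=m^*$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:single}}]
The function $\varphi_a$ in \eqref{eq:phi} vanishes at $q=0$ and $q=1$, and has its peak at
\[
Q(a)=\frac1a-\frac1{e^a-1}=-\frac{d}{da}\log\int_0^1e^{-ay}\,dy .
\]
The last expression is also defined at $a=0$. It is the mean of a random variable $Y$ with
density proportional to $e^{-ay}$ on $(0,1)$, and $Q'=-\operatorname{Var}Y$. Since $Y^2<Y$,
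\begin{equation}\label{eq:var}
0<-Q'<Q(1-Q).
\end{equation}

\noindent\textbf{Part (a).} Let $\mu$ be a design that is not a point mass. Since $h(\cdot,p)$
is continuous and strictly decreasing, the image of $\mu$ under it is not a point mass, and
there is $x_\mu\in\X$ with $h(x_\mu,p)=\int h(x,p)\,\mu(dx)$. By \eqref{eq:phi} and Jensen's
inequality, $f_u(x_\mu,p)>\int f_u(x,p)\,\mu(dx)$ for each $u\in U(p)$. So $\mu$ is not optimal.
Among point masses the maximizer is unique, because $\min(f_1,f_2)$ is strictly concave in $q$.

In an extreme grade $(x_1^*,x_2^*)$ is empty. Otherwise, let $a_1<a_2$ correspond to the two
cutoffs. For $x\in(x_1^*,x_2^*)$ we have $Q(a_2)<q<Q(a_1)$, and
\[
-\frac{f_1'(x)}{f_2'(x)}=\frac{\varphi_{a_1}'(q)}{-\varphi_{a_2}'(q)}
\]
is a ratio of positive numbers. As $x$ increases, $q$ decreases. By strict concavity the
numerator then increases and the denominator decreases. Hence $f_1'/f_2'$ is strictly
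decreasing.

\smallskip
\noindent\textbf{Part (b).} Use the coordinate $s=\log k(x)$ and put $\gamma=\log g$, so that
$q=1/(1+e^{s-\gamma(p)})$. Formula \eqref{eq:phi} defines $f_u$ for all real $s$. By strict
concavity in $q$, the function $\min(f_1,f_2)$ increases up to a point
$\tilde s(p)\in\mathbb R$ and then decreases. Thus $\log k(\tilde x(p))$ is the point of
$[\log k(\underline x),\log k(\overline x)]$ nearest to $\tilde s(p)$. It suffices to show that
$\tilde s$ is strictly increasing.

Let $\psi=\log((1-Q)/Q)$. By \eqref{eq:var}, $0<\psi'<1$. The peak of $f_u(\cdot,p)$ is at
\[
s^*(p,u)=\gamma(p)+\psi\big(\gamma(u)-\gamma(p)\big),
\]
which is therefore strictly increasing in both $p$ and $u$. Write $s_1(p)\le s_2(p)$ for the
peaks of $f_1$ and $f_2$. Clearly $s_1(p)\le\tilde s(p)\le s_2(p)$.

Let $p<p'$, $s=\tilde s(p)$ and $s'=\tilde s(p')$. If $\max U(p)\le\min U(p')$, then
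$s\le s_2(p)<s_1(p')\le s'$, as required. Otherwise $p$ and $p'$ lie between the same two
cutoffs. Suppose that $s'\le s$. Then
\[
s_1(p)<s_1(p')\le s'\le s\le s_2(p)<s_2(p').
\]
Regard $\Delta=f_1-f_2$ as a function of the level and the ability. We claim that
\[
0\le\Delta(s,p)\le\Delta(s',p)<\Delta(s',p')\le0 .
\]
The first inequality holds because $s>s_1(p)$: if $f_1<f_2$ at $s$, a small move to the left
would increase the minimum. The last holds in the same way because $s'<s_2(p')$. The second
holds because $f_1$ decreases and $f_2$ increases on $[s_1(p),s_2(p)]$. The third holds because
raising the ability moves it away from the lower cutoff and towards the upper one, which
increases $f_1$ and decreases $f_2$. The chain is contradictory, so $s<s'$.
\end{proof}

\section{Supporting lemmas}\label{a:lem}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:sup}}]
We have $L_t'=L_t\,(A-B)$, where
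\[
A(\theta)=\sum_{j=1}^t I_j\,\frac{\dot h(X_j,\theta)}{h(X_j,\theta)}\ge0,\qquad
B(\theta)=\sum_{j=1}^t(1-I_j)\,\frac{\dot h(X_j,\theta)}{1-h(X_j,\theta)}\ge0 .
\]
Conditioning the $j$th terms on $\F_{j-1}$ and $X_j$ gives
\[
E_\theta A(\theta)=E_\theta B(\theta)=E_\theta\sum_{j=1}^t\dot h(X_j,\theta)
\le t\max_{x\in\Y}\dot h(x,\theta).
\]
Integrating $L_t'$ from $p$ in either direction gives
\[
L_t^*\le L_t(p)+\int_{\theta>p}L_t(\theta)A(\theta)\,d\theta
+\int_{\theta<p}L_t(\theta)B(\theta)\,d\theta ,
\]
where $\theta$ ranges over $\Theta$. Divide by $L_t(p)$ and take expectations. By Tonelli's
theorem and $dP_\theta/dP_p=L_t(\theta)/L_t(p)$,
\[
E_p\frac{L_t^*}{L_t(p)}\le1+\int_{\theta>p}E_\theta A(\theta)\,d\theta
+\int_{\theta<p}E_\theta B(\theta)\,d\theta\le1+V(\Y)\,t .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{l:growth}}]
Write $D=D_\Y(p)$. By uniform continuity, choose $\epsilon>0$ such that every $\theta$ with
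$|\theta-p|\le\epsilon$ lies in the grade of $p$ and satisfies
$|f_u(x,\theta)-f_u(x,p)|\le\eta$ for all $x\in\X$ and $u\in U(p)$. For such $\theta$ we have
$|\Phi(\mu,\theta)-\Phi(\mu,p)|\le\eta$ for every design $\mu$. Hence
\begin{equation}\label{eq:near}
|\hat p_t-p|\le\epsilon\quad\Longrightarrow\quad
\Phi(\mu_t,p)\ge\Phi(\mu_t,\hat p_t)-\eta=D_\Y(\hat p_t)-\eta\ge D-2\eta .
\end{equation}
By \eqref{eq:drift}, for $u\in U(p)$ the process
$M_t^u=Z_t^u-\sum_{j=0}^{t-1}\int f_u(x,p)\,\mu_j(dx)$ is a martingale started at $0$. Its
increments are bounded in absolute value by a constant $\kappa$ independent of $\Y$. Call a time
$t\ge1$ \emph{bad} if $|\hat p_t-p|>\epsilon$, or if $M_t^u<-\eta t$ for some $u\in U(p)$.

If $|\hat p_t-p|>\epsilon$, unimodality gives $L_t(v)\ge L_t(p)$ for $v=p-\epsilon$ or for
$v=p+\epsilon$. At each step $\sqrt{L_t(v)/L_t(p)}$ is multiplied by a factor whose conditional
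mean is at most
\[
\rho=\max_{x\in\X,\ v=p\pm\epsilon}
\Big(\sqrt{h(x,p)h(x,v)}+\sqrt{(1-h(x,p))(1-h(x,v))}\Big).
\]
Here $\rho<1$ by the Cauchy--Schwarz inequality and compactness, since $h(x,v)\ne h(x,p)$.
Markov's inequality gives $P_p(|\hat p_t-p|>\epsilon)\le2\rho^t$. The Azuma--Hoeffding
inequality \cite{Azuma,Hoeffding} states that a martingale started at $0$ with increments
bounded by $\kappa$ satisfies $P(M_t\le-y)\le e^{-y^2/(2t\kappa^2)}$ for $y>0$. Therefore
\[
P_p(t\text{ is bad})\le2\rho^t+2e^{-\eta^2t/(2\kappa^2)} .
\]
Let $T$ be one more than the last bad time, with $T=1$ if there is none. Then
\[
E_pT\le C:=1+\sum_{t\ge1}t\,\big(2\rho^t+2e^{-\eta^2t/(2\kappa^2)}\big)<\infty,
\]
and $C$ does not depend on $\Y$.

For $t<T$ the claim holds because $G_t\ge0$. For $t\ge T$ we have $U(\hat p_t)=U(p)$ and
$L_t^*\ge L_t(p)$. Every drift term $\int f_u(x,p)\,\mu_j(dx)$ is nonnegative, and by
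\eqref{eq:near} those with $j\ge T$ are at least $D-2\eta$. So
\[
G_t\ge\min_{u\in U(p)}Z_t^u\ge(D-2\eta)(t-T)-\eta t\ge D(t-T)-3\eta t .\qedhere
\]
\end{proof}

\end{document}
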